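\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=27mm]{geometry}

\title{\Large Learning by design: optimal two-phase sampling with fixed weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\vspace{-12mm}
\emph{Abstract:} Machine learning usually enters a survey after the sample has been drawn. We show that it can achieve strictly more in the design. For any learner and any prescribed inclusion probabilities, we construct a two-phase design whose second phase depends on the outcomes of the first, yet whose inclusion probabilities are exactly the prescribed ones in every population. The ordinary Horvitz-Thompson estimator then receives the variance reduction offered by the learner, without stability conditions. Such a design only needs to recognise a good model, which is easier than fitting it. Let the outcome depend, with smoothness $\beta$, on $r$ unknown variables of a large generic register. Every conventional design, with every unbiased estimator, exceeds the Godambe-Joshi bound in the worst case by a normalised amount of order at least $n^{-2\beta/(2\beta+r)}$. Our design raises the exponent to $\min\{4\beta/(4\beta+r),\,2\beta/r\}$, and we prove that no unbiased sequential strategy has a better one. We also give frames where two phases attain the Godambe-Joshi bound asymptotically and no conventional unbiased strategy does.

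\bigskip\noindent
\emph{Keywords:} adaptive sampling, balanced sampling, Godambe-Joshi bound, minimax rate

\section{Introduction}

Exact design-unbiasedness is compatible with arbitrary machine learning (ML). Sanguiao Sande and Zhang (2020) achieve it by drawing a sample $s$ from a design $p$, splitting it into training and test sets by a scheme $q$, and Rao-Blackwellising the resulting difference estimator. An et al.\ (2026) show that cross-fitted estimators attain the lower bound of Godambe and Joshi (1965) asymptotically, when the learner is consistent and the design is regular. Such estimators are in general non-linear in the survey variable, so that the convenience of a single set of weights is lost.

Sanguiao Sande and Zhang observe that a $pq$-design can equally be generated by drawing the training set $s_1$ first, from a design $p_1$, and the rest of the sample afterwards, from a conditional design $p_2$. They end by asking whether anything can be gained by designing $(p_1,p_2)$ directly. The direct approach allows $p_2$ to depend on the \emph{outcomes} observed in $s_1$. We determine what this is worth.

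First, the learning can be moved entirely into the design. We propose \emph{cross-completion}, a two-phase design without replacement that has any prescribed inclusion probabilities exactly. The variance of its Horvitz-Thompson (HT) estimator is bounded by the prediction error of the learner, up to a small remainder, in every finite population (Theorem 1). The weights are known before fieldwork begins.

Second, the design can choose among $M$ models of dimension $d$ without fitting them. When the sampling fraction is small, the estimation cost $d$ of a regression is replaced by a testing cost $\sqrt{d\log(MN)}$, where $N$ is the population size (Theorem 2).

Third, and this is the main result, the gain cannot be reproduced by any conventional design with any unbiased estimator, and further phases cannot improve its exponent. We prove this for sparse non-parametric regression (Theorem 3). The gain can even be of first order (Theorem 4).

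The construction draws on several existing ideas. Balanced designs for features fixed in advance are given by Deville and Till\'e (2004) and Harshaw et al.\ (2024), the latter with a variance bound of ridge regression type. Cytrynbaum (2026) derives minimax rates of excess variance for designs that do not use outcomes, and shows how they deteriorate with the number of covariates. Our selection rule is a form of correlated Poisson sampling (Bondesson and Thorburn, 2008), with linear feedback as in Alweiss et al.\ (2021). The training-test split plays the same role as in Sanguiao Sande and Zhang (2020).

In randomised experiments, early outcomes have been used to choose strata or balancing variables for \emph{later} units (Bai, 2022; Tabord-Meehan, 2023; Guo et al., 2024). Cross-completion also cancels the imbalance of the first phase itself, which may therefore make up nearly the whole sample. Second-order bounds in related settings (Mou et al., 2022; Li and Simchi-Levi, 2026) are governed by the error of estimating the regression function. Detection is well known to be easier than estimation (Ingster and Suslina, 2003; Comminges and Dalalyan, 2012; Kong and Valiant, 2018). To our knowledge, it has not been shown before that a sampling design can turn this into a smaller variance, or how far the gain extends.

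Section \ref{design} constructs the design, and Section \ref{select} treats model choice. Section \ref{optimal} compares the result with all other unbiased strategies. Section \ref{summary} notes what remains open.

\section{Learning with fixed weights}\label{design}

Let $U=\{1,\dots,N\}$ be the population, with a known frame of auxiliary vectors $x_i$ and unknown total $Y=\sum_{i\in U}y_i$. A \emph{sequential design} selects distinct units one at a time. Each choice, and the decision to stop, is a function of the frame, the $y$-values already observed, and a random element $\zeta$ independent of $y$. The design is \emph{conventional} if it does not use the $y$-values. A \emph{strategy} is a design together with an estimator $\widehat Y$, which may be any function of the frame, $\zeta$ and the observed values. It is \emph{unbiased} if $\widehat Y$ has design expectation $Y$ for every possible $y$. All $pq$-strategies are conventional in this sense.

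Write $I_i$ for the indicator of $i\in s$. Fix target probabilities $\pi_i\in(0,1)$, and let
\[
n=\sum_{i\in U}\pi_i,\qquad D_i=\pi_i(1-\pi_i),\qquad \widehat Y_{HT}=\sum_{i\in s}y_i/\pi_i .
\]
Fix also a first-phase fraction $\rho\in(0,1)$, a tolerance $\delta\in(0,1)$ and a penalty
\begin{equation}\label{ell}
\ell\ \ge\ \frac{42}{1-\rho}\log\frac{6N}{\delta}.
\end{equation}

\subsection{Completing a Poisson sample}

Suppose for now that we are given a set $G\subset U$ and \emph{features} $\phi_i$ with Euclidean norm $\|\phi_i\|\le1$. Only their inner products will matter, so we may take $\phi_i\in\mathbb R^N$. For $S\subset U$ and $z\in\mathbb R^N$, let
\[
\Sigma_S=\sum_{i\in S}D_i\phi_i\phi_i^\top,\qquad A_S=\ell\,\mathrm{Id}+\Sigma_S,\qquad
Q_S(z)=\min_b\Big\{\sum_{i\in S}D_i(z_i-\phi_i^\top b)^2+\ell\|b\|^2\Big\}.
\]
The minimiser is $b_S=A_S^{-1}\sum_{i\in S}D_i\phi_iz_i$. For $j\notin S$, put $S'=S\cup\{j\}$ and $\gamma=1+D_j\phi_j^\top A_S^{-1}\phi_j$. Then $1\le\gamma\le\bar\gamma:=1+1/(4\ell)$, and the Sherman-Morrison formula gives the familiar updating identities (see Zhdanov and Kalnishkan, 2013)
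\begin{align}
D_jA_S^{-1}\phi_j\phi_j^\top A_S^{-1}&=\gamma\,(A_S^{-1}-A_{S'}^{-1}),\label{upA}\\
z_j-\phi_j^\top b_S&=\gamma\,(z_j-\phi_j^\top b_{S'}),\label{upb}\\
D_j(z_j-\phi_j^\top b_S)^2&=\gamma\,\big(Q_{S'}(z)-Q_S(z)\big).\label{upQ}
\end{align}

Assign the units of $G$ independently to $G_1$ with probability $\rho$, and otherwise to $G_2$. List $G_1$ first and $G_2$ second, each in the order of the labels. Let $F(j)$ be the set of units \emph{of $G_2$} that come after $j$. Start with the vector $m=0$, and treat each $j$ in the list as follows.
\begin{itemize}
\item[(a)] Select $j$ with probability
\[
q_j=\begin{cases}\pi_j&\text{if }j\in G_1,\\ \pi_j-D_j\phi_j^\top m&\text{if }j\in G_2.\end{cases}
\]
\item[(b)] Let $\xi_j=I_j-q_j$. Let $\chi_j=1$ if $\max_{i\in G}|\phi_i^\top m|\le1/2$, and $\chi_j=0$ otherwise. Replace $m$ by $m+\chi_j\xi_jA_{F(j)}^{-1}\phi_j$.
\end{itemize}
One step changes any $\phi_i^\top m$ by at most $1/\ell\le1/2$. Once $\chi_j=0$, the vector $m$ is \emph{frozen}. Hence $|\phi_i^\top m|\le1$ throughout, so that $|q_j-\pi_j|\le D_j$ and $0<q_j<1$.

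\paragraph{\em Proposition 1} We have $E(I_j)=\pi_j$ for all $j\in G$. For every $z$, the error $Z=\sum_{j\in G}(I_j-\pi_j)z_j$ satisfies
\[
E(Z^2)\le\Big(1+\frac1\ell\Big)\min_b\Big\{\sum_{j\in G}D_j(z_j-\phi_j^\top b)^2+\frac{\ell\|b\|^2}{1-\rho}\Big\}+\delta\sum_{j\in G}D_jz_j^2 .
\]

\noindent\emph{Proof:} Condition first on the split $(G_1,G_2)$. The $\xi_j$ are martingale differences, so $m$ is a martingale with mean zero. Thus $E(I_j)=E(q_j)=\pi_j$. By concavity, $E(\xi_j^2)=E\big(q_j(1-q_j)\big)\le D_j$. We also have $q_j(1-q_j)\le2D_j$ always.

Substituting $I_j-\pi_j=\xi_j+(q_j-\pi_j)$ and exchanging the order of summation gives
\begin{equation}\label{mart}
Z=\sum_{j\in G}\xi_j\big(z_j-\chi_j\phi_j^\top b_{F(j)}\big).
\end{equation}
Let $e_j=z_j-\phi_j^\top b_{F(j)}$, which is fixed given the split. The terms of \eqref{mart} are orthogonal. Averaging over the split as well, we obtain
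\begin{equation}\label{two}
E(Z^2)\le E\sum_{j\in G}D_je_j^2+2\Pr(m\text{ is frozen})\sum_{j\in G}D_jz_j^2 .
\end{equation}

Consider the first term, and write $\eta=1-\rho$. Telescoping \eqref{upQ} gives $\sum_{j\in G_2}D_je_j^2\le\bar\gamma Q_{G_2}(z)$. For $j\in G_1$ we have $F(j)=G_2\setminus\{j\}$. The set $G_2\setminus\{j\}$ is independent of the assignment of $j$, so that, by \eqref{upb},
\[
E\sum_{j\in G_1}D_je_j^2=\frac\rho\eta\,E\sum_{j\in G_2}D_j\big(z_j-\phi_j^\top b_{G_2\setminus\{j\}}\big)^2\le\frac\rho\eta\,\bar\gamma^2\,E\,Q_{G_2}(z).
\]
The first term of \eqref{two} is therefore at most $\bar\gamma^2EQ_{G_2}(z)/\eta$. This has the required bound, because $\bar\gamma^2\le1+1/\ell$ and $EQ_{G_2}(z)\le\eta\sum_{j\in G}D_j(z_j-\phi_j^\top b)^2+\ell\|b\|^2$ for every fixed $b$.

It remains to show that $m$ is frozen with probability at most $\delta/2$. For independent symmetric $N\times N$ matrices $X_j$ with $E(e^{X_j})\preceq\mathrm{Id}$, we have $\Pr\{\lambda_{\max}(\sum_jX_j)\ge\ell\}\le Ne^{-\ell}$ (Tropp, 2012, Theorem 3.6). Let $\kappa=2/\eta$ and $X_j=w_jD_j\phi_j\phi_j^\top$, where $w_j=1/\kappa$ on $G_1$ and $w_j=-1$ on $G_2$. We have
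\[
E(e^{w_j})=(1-\eta)e^{\eta/2}+\eta/e\le1-\eta/2+\eta/e\le1 .
\]
By convexity $E(e^{aw_j})\le1$ for $0\le a\le1$, so the matrix inequality applies. Thus $\Sigma_{G_1}\preceq\kappa A_{G_2}$, except with probability $Ne^{-\ell}$.

Given such a split, the predictable quadratic variation of $\phi_i^\top m$ is at most
\[
\phi_i^\top A_{G_2}^{-1}\Sigma_{G_1}A_{G_2}^{-1}\phi_i+2\sum_{j\in G_2}D_j\big(\phi_i^\top A_{F(j)}^{-1}\phi_j\big)^2\le\frac{\kappa+3}{\ell},
\]
where the sum is telescoped by \eqref{upA}. A martingale that starts at $0$, with increments bounded by $c$ and predictable quadratic variation at most $v$, leaves $[-t,t]$ with probability at most $2\exp\{-t^2/(2v+2ct/3)\}$ (Freedman, 1975). For $t=1/2$ and $c=1/\ell$, this is at most $2\exp\{-\ell/(21\kappa)\}$, since $\kappa\ge2$. Summing over $i$ and using \eqref{ell}, the probability of freezing is at most $3Ne^{-\ell\eta/42}\le\delta/2$. $\square$

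\bigskip
The identity \eqref{mart} explains the method. The coefficient $b_{F(j)}$ is a regression on \emph{all} the units of $F(j)$, most of which will never be observed. The design brings about this adjustment without anyone having to estimate it.

\subsection{Cross-completion}

A \emph{feature learner} maps the frame and the data $\{(i,y_i):i\in t\}$ of a training set $t$ to features $\phi_i$, $i\in U$, with $\|\phi_i\|\le1$. These may be the normalised output of a hidden layer, the feature map of a learned kernel, or simply a scaled prediction. The learner may use independent randomness of its own.

The probabilities in $G_1$ do not involve the features. One can therefore draw this part of the sample first, and carry out its updates (b) once the features are known. For an odd $K\ge3$, \emph{cross-completion} is the following design.
\begin{itemize}
\item[(i)] Allocate the units independently and uniformly to groups $G^1,\dots,G^K$. Split each group into $G^a_1$ and $G^a_2$ as above.
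\item[(ii)] Select the units of $\bigcup_aG^a_1$ independently, with probabilities $\pi_i$. Observe $y$ on the resulting first-phase sample $s_1$.
\item[(iii)] For each $a$, learn features $\phi^a_i$ from the part $t_a$ of $s_1$ that lies in the groups $a-1,\dots,a-(K-1)/2$, counted modulo $K$.
\item[(iv)] Complete the sample in each $G^a$ by (a) and (b), using $\phi^a$. Observe $y$ on the resulting second-phase sample $s_2$, and let $s=s_1\cup s_2$.
\end{itemize}
There are just two rounds of fieldwork, since the selection in (iv) uses no new outcomes.

\paragraph{\emph{Theorem 1:}} For every learner and every population $y$, cross-completion has $\Pr(i\in s)=\pi_i$ for all $i\in U$. Moreover, for every $z\in\mathbb R^N$,
\begin{equation}\label{T1}
\begin{split}
E\Big(\sum_{i\in U}(I_i-\pi_i)z_i\Big)^2\le{}&\Big(1+\frac1\ell\Big)\sum_{a=1}^KE\min_b\Big\{\sum_{i\in G^a}D_i(z_i-b^\top\phi_i^a)^2+\frac{\ell\|b\|^2}{1-\rho}\Big\}\\
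&+\delta\sum_{i\in U}D_iz_i^2 .
\end{split}
\end{equation}

\noindent\emph{Proof:} Generate each selection from a uniform variable attached to the unit, independently over units. Let $Z_a$ be the error in $G^a$. Condition on the groups, on the randomness of the learner, and on the phase assignments and uniform variables of all units outside $G^a$. Then $\phi^a$ is fixed, and Proposition 1 applies to $G^a$. This gives the inclusion probabilities and a bound for $E(Z_a^2)$.

Two distinct groups can be named $a$ and $a'$ in such a way that $G^a$ is not among the training groups of $a'$. Under the same conditioning, $Z_{a'}$ is then fixed and $Z_a$ has mean zero. Hence $E(Z_aZ_{a'})=0$, and the bounds add up. $\square$

\bigskip
The HT estimator is thus exactly unbiased for every variable and every cell of every table, whether or not it was used in the learning. Taking $z_i=y_i/\pi_i$ bounds $V(\widehat Y_{HT})$. Taking $z_i\equiv1$, with the features replaced by $(\phi_i,1)/\sqrt2$, shows that the sample size can be given variance $O(\log N)$ for fixed $K$ and $\rho$.

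\paragraph{Example: An arbitrary predictor} Let $\pi_i=n/N$ and $|y_i|\le1$, and let $\mu(x_i,t)\in[-1,1]$ be any predictor trained on $t$. Take $\phi_i=\mu(x_i,t)$, $\delta=1/N$ and equality in \eqref{ell}. Choosing $b=N/n$ in \eqref{T1} gives
\[
\frac n{N^2}V(\widehat Y_{HT})\le\Big(1+\frac1\ell\Big)\Big(1-\frac nN\Big)\frac1N\sum_{i\in U}E\big(y_i-\mu(x_i,t_{(i)})\big)^2+O\Big(\frac{Kn\log N}{n_2^2}\Big).
\]
Here $n_2=(1-\rho)n$ is the expected size of $s_2$, and $t_{(i)}$ is a Bernoulli sample from $U\setminus\{i\}$ with rate $\rho n(K-1)/(2KN)$. For fixed $K$, the remainder vanishes as soon as $n_2/\sqrt{n\log N}\to\infty$. This is nearly the smallest possible second phase: if $n_2=o(\sqrt n)$, then $s_2$ contributes only $o_p(N/\sqrt n)$ to $\widehat Y_{HT}$, however it is selected.

\section{Choosing a model without fitting it}\label{select}

To compare strategies we use models under which the $y_i=\mu_i+\epsilon_i$ are independent and bounded, with means $\mu_i$ and variances $\sigma_i^2$. From now on, expectations are over both the model and the design. Unbiasedness keeps its design-based meaning.

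\subsection{The Godambe-Joshi bound for sequential designs}

The argument of Godambe and Joshi (1965) extends to sequential designs as follows.

\paragraph{\em Proposition 2} Consider an unbiased strategy with $E(\widehat Y^2)<\infty$, and let $\bar\pi_i=E(I_i)$. For any constants $w_i$,
\[
E(\widehat Y-Y)^2=\sum_{i\in U}\sigma_i^2(2w_i-w_i^2\bar\pi_i-1)+E\Big(\widehat Y-\sum_{i\in s}w_iy_i+\sum_{i\in U}(w_iI_i-1)\mu_i\Big)^2 .
\]

\noindent\emph{Proof:} Let $R=\sum_i(w_iI_i-1)\epsilon_i$. The last term is $E(\widehat Y-Y-R)^2$, so we must compute $2E\{(\widehat Y-Y)R\}-E(R^2)$.

The value $y_i$ has no influence until $i$ has been selected. Hence $I_i$, $(1-I_i)\widehat Y$, and the indicator that $i$ is selected after a given unit $j$, are functions of $\zeta$ and $(y_k)_{k\ne i}$. Splitting $I_iI_j$ according to the order of selection shows that the cross-terms in $E(R^2)$ vanish. Thus $E(R^2)=\sum_i\sigma_i^2(w_i^2\bar\pi_i-2w_i\bar\pi_i+1)$.

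For the same reason, $E\{(\widehat Y-Y)(1-I_i)\epsilon_i\}=-\sigma_i^2(1-\bar\pi_i)$. By unbiasedness, $E\{(\widehat Y-Y)\epsilon_i\}=0$. Therefore $E\{(\widehat Y-Y)R\}=\sum_iw_i\sigma_i^2(1-\bar\pi_i)$, and the identity follows. $\square$

\bigskip
In particular, if the inclusion probabilities equal $\pi_i$ for every $y$, then
\begin{equation}\label{GJ}
E(\widehat Y_{HT}-Y)^2=\sum_{i\in U}\Big(\frac1{\pi_i}-1\Big)\sigma_i^2+E\Big(\sum_{i\in U}(I_i-\pi_i)f_i\Big)^2,\qquad f_i=\frac{\mu_i}{\pi_i}.
\end{equation}
The first term on the right is the Godambe-Joshi bound.

\subsection{An oracle inequality}

Suppose $|y_i|\le B\pi_i$ for a known $B$, and let $\pi_{\max}=\max_i\pi_i$. Consider $M$ candidate feature systems, indexed by $\theta$ and computed from the frame. For each of them, define
\[
Q_\theta=Q_U(f),\qquad d_\theta=\mathrm{tr}(A_U^{-1}\Sigma_U),\qquad \Gamma^\theta_{ij}=\phi_i^\top A_U^{-1}\phi_j .
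\]
Thus $Q_\theta$ is a penalised approximation error, and $d_\theta$ is an effective dimension, at most the number of features.

Take $K=3$, $\rho=1/2$, $\delta=1/N$ and $\ell=84\log(6MN^2)$. Given a training set $t$, let $u_i=6(1-\pi_i)y_i/\pi_i$ for $i\in t$, and $u_i=0$ otherwise. The learner returns the candidate $\hat\theta$ that maximises $T_\theta-\mathrm{pen}_\theta$, where
\[
T_\theta=\sum_{i\ne j}\Gamma^\theta_{ij}u_iu_j,\qquad \mathrm{pen}_\theta=C_0B^2\big(\sqrt{d_\theta\ell}+\pi_{\max}d_\theta\big).
\]

\paragraph{\emph{Theorem 2:}} There are universal constants $C_0$ and $C$ such that cross-completion with this learner satisfies
\[
E(\widehat Y_{HT}-Y)^2\le\sum_{i\in U}\Big(\frac1{\pi_i}-1\Big)\sigma_i^2+C\min_\theta\Big\{Q_\theta+B^2\big(\sqrt{d_\theta\ell}+\pi_{\max}d_\theta+\ell\big)\Big\}.
\]

The proof uses the following case of Gin\'e et al.\ (2000, Theorem 3.3), combined with the decoupling inequality of de la Pe\~na and Montgomery-Smith (1995). Let $\tilde u_i$ be independent and centred, with $|\tilde u_i|\le7$ and $E(\tilde u_i^2)\le7D_i$, where the $D_i$ may be any positive numbers. For a symmetric matrix $\Gamma$, let $H$ have entries $\sqrt{D_iD_j}\,\Gamma_{ij}$ off the diagonal and zeros on it. For $v>0$, with probability at least $1-Ce^{-v}$,
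\begin{equation}\label{GLZ}
\begin{split}
\Big|\sum_{i\ne j}\Gamma_{ij}\tilde u_i\tilde u_j\Big|\le C\Big\{&\|H\|_F\,v^{1/2}+\|H\|_{op}\,v\\
&+\max_i\Big(\sum_jD_j\Gamma_{ij}^2\Big)^{1/2}v^{3/2}+\max_{i,j}|\Gamma_{ij}|\,v^2\Big\}.
\end{split}
\end{equation}

\noindent\emph{Proof of Theorem 2:} By scaling, let $B=1$. Each training set is a Poisson sample with probabilities $\pi_i/6$, independent of $y$. Hence the $u_i$ are independent, with $E(u_i)=D_if_i$, $|u_i|\le6$ and $E(u_i^2)\le6D_i$. Put $\tilde u_i=u_i-D_if_i$.

Fix $\theta$. Let $h_i=D_i\Gamma_{ii}\in[0,1]$, so that $\sum_ih_i=d_\theta$. Let $\hat f_i=\sum_j\Gamma_{ij}D_jf_j$ be the population ridge fit of $f$. Since $Q_\theta=\sum_iD_if_i(f_i-\hat f_i)$, we have
\begin{equation}\label{expand}
T_\theta=T_0-Q_\theta-\sum_ih_iD_if_i^2+2\sum_ic_i\tilde u_i+\sum_{i\ne j}\Gamma_{ij}\tilde u_i\tilde u_j ,
\end{equation}
where $c_i=\hat f_i-f_i-h_if_i$, and $T_0=\sum_iD_if_i^2+2\sum_if_i\tilde u_i$ does not depend on $\theta$.

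The first sum in \eqref{expand} lies between $0$ and $\pi_{\max}d_\theta$. For the second, we have $\sum_iD_ic_i^2\le2Q_\theta+2\pi_{\max}d_\theta$. Also $|c_i|\le\sqrt{Q_\theta/\ell}+2$, because $\ell\|b_U\|^2\le Q_\theta$. By Bernstein's inequality, with probability at least $1-2e^{-\ell}$,
\[
2\Big|\sum_ic_i\tilde u_i\Big|\le C\sqrt{(Q_\theta+\pi_{\max}d_\theta)\ell}+C\ell\le Q_\theta/2+\pi_{\max}d_\theta+C'\ell .
\]
For the third, the matrix $(\sqrt{D_iD_j}\,\Gamma_{ij})$ has eigenvalues in $[0,1]$ and trace $d_\theta$. Hence $\|H\|_F^2\le d_\theta$ and $\|H\|_{op}\le1$. Moreover, $|\Gamma_{ij}|\le1/\ell$ and $\sum_jD_j\Gamma_{ij}^2=\phi_i^\top A_U^{-1}\Sigma_UA_U^{-1}\phi_i\le1/\ell$. Thus \eqref{GLZ} with $v=\ell$ bounds the third sum by $C(\sqrt{d_\theta\ell}+\ell)$.

For a large enough $C_0$, it follows that with probability at least $1-CMe^{-\ell}$,
\[
|T_\theta-T_0+Q_\theta|\le Q_\theta/2+\mathrm{pen}_\theta+C\ell\quad\text{for all }\theta .
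\]
On this event, the definition of $\hat\theta$ gives $Q_{\hat\theta}\le3Q_\theta+4\,\mathrm{pen}_\theta+4C\ell$ for all $\theta$. Since $Q_{\hat\theta}\le N$ always, the complementary event contributes at most a constant to $E(Q_{\hat\theta})$.

Finally, apply \eqref{T1} with $z=f$, conditionally on $y$. Each of the three minima is at most twice the corresponding $Q_{\hat\theta}$, and the last term is at most $1$. Averaging over $y$ and using \eqref{GJ} completes the proof. $\square$

\section{Comparison with all unbiased strategies}\label{optimal}

Consider unbiased strategies whose expected sample size is at most $n$ for every $y\in[-1,1]^N$. Their inclusion probabilities and estimators are otherwise arbitrary. Let $\mathcal M$ be a class of models, each having independent $y_i\in[-1,1]$ with a common variance $\sigma^2$. The \emph{excess variance} of a strategy is
\[
\mathcal E=\sup_{\mathcal M}\Big\{\frac n{N^2}E(\widehat Y-Y)^2-\Big(1-\frac nN\Big)\sigma^2\Big\}.
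\]
Take $w_i=N/n$ in Proposition 2. Since $\sum_i\bar\pi_i\le n$, the first term there is at least $\sigma^2(N^2/n-N)$. In the second, $\widehat Y-\sum_{i\in s}w_iy_i$ is a function of the data, in which we include $\zeta$. Hence, for any prior on $\mathcal M$ and any function $\theta$ of the model,
\begin{equation}\label{bayes}
\mathcal E\ge\frac1n\,E\,V\Big(\sum_{i\in U}\Big(I_i-\frac nN\Big)\mu_i\ \Big|\ \theta,\text{data}\Big).
\end{equation}

\subsection{Minimax rates}

Fix $\beta>0$, an integer $r\ge1$ and $\nu\ge3/2$. Let $x_i\in[0,1]^P$, and let $n\to\infty$ with
\[
n\le P\le n^\nu,\qquad n^{3/2}\le N\le n^\nu .
\]
Put $k=\lceil\beta\rceil-1$. Let $\mathcal H$ consist of the functions on $[0,1]^r$ whose partial derivatives of orders $0,\dots,k$ are bounded by $1$, those of order $k$ being $(\beta-k)$-H\"older with constant $1$. Let $\mathcal M$ consist of the models with $\mu_i=g(x_{iJ})$, for some $g\in\mathcal H$ and some set $J$ of $r$ auxiliary variables. Below, $c$ and $C$ denote positive constants that depend only on $(\beta,r,\nu)$, and $n$ is large.

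\paragraph{\emph{Theorem 3:}} (i) For every frame, there is a cross-completion design with $\pi_i=n/N$ under which the HT estimator has
\[
\mathcal E\le C\begin{cases}\big(\sqrt{\log n}/n\big)^{4\beta/(4\beta+r)}&\text{if }r<4\beta,\\[1mm] (\log n/n)^{2\beta/r}&\text{if }r\ge4\beta.\end{cases}
\]
If the $x_i$ are drawn independently and uniformly from $[0,1]^P$, then with probability tending to one the frame is such that the following also hold.

\noindent(ii) Every unbiased conventional strategy has $\mathcal E\ge c\,n^{-2\beta/(2\beta+r)}$.

\noindent(iii) Every unbiased sequential strategy has
\[
\mathcal E\ge c\begin{cases}\big(\sqrt{\log n}/n\big)^{4\beta/(4\beta+r)}&\text{if }r<4\beta,\\[1mm] n^{-2\beta/r}&\text{if }r\ge4\beta.\end{cases}
\]

The strategies in (ii) and (iii) may depend on the whole frame. For all $\beta$ and $r$, the bound in (i) is smaller than that in (ii) by a power of $n$. For Lipschitz functions of two variables, for instance, the exponent improves from $1/2$ to $2/3$.

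\subsubsection{Upper bound}

\emph{Proof of (i):} We use Theorem 2 with one candidate for each $J$. Then $B=N/n$ and $\ell\asymp\log n$.

For $j=0,\dots,L$, divide $[0,1]^r$ into $2^{jr}$ dyadic cubes. Let $\varphi_j(x)$ have one block of coordinates for each cube. The block of the cube containing $x$ holds the monomials of degree at most $k$ in the coordinates of $x$, with the cube rescaled to $[0,1]^r$. The other blocks are zero. Divide by a constant so that $\|\varphi_j\|\le1$. The features of candidate $J$ are
\[
\phi_i=\big(\sqrt{a_j}\,\varphi_j(x_{iJ})\big)_{j\le L},\qquad a_j=\frac{2^{j(r/2-\beta)}}{\Lambda},\qquad\Lambda=\sum_{j=0}^L2^{j(r/2-\beta)} .
\]
With $d=2^{Lr}$, we have $\|\phi_i\|\le1$, $d_\theta\le Cd$ and $\Lambda^2\le Cd^{1-2\beta/r}+(L+1)^2$.

Let $g_j$ be the piecewise Taylor polynomial of $g$ of degree $k$ at level $j$, and let $g_{-1}=0$. Then $\|g-g_j\|_\infty\le C2^{-j\beta}$. On each cube of level $j$, the difference $g_j-g_{j-1}$ is a polynomial bounded by $C2^{-j\beta}$. Its coefficient vector with respect to $\varphi_j$ therefore has squared norm at most $C2^{j(r-2\beta)}$. For the true $J$, it follows that $g_L(x_{iJ})=\phi_i^\top b$ with
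\[
\|b\|^2\le C\sum_{j=0}^L2^{j(r-2\beta)}/a_j=C\Lambda^2 .
\]
Thus $Q_\theta\le CB^2(nd^{-2\beta/r}+\ell\Lambda^2)$.

If $d\le n/\log n$, then $\ell d\le Cn$ and $\pi_{\max}d\le d/\sqrt n\le\sqrt d$. Theorem 2 gives
\[
\mathcal E\le C\Big(d^{-2\beta/r}+\frac{\sqrt{d\log n}}n+\frac{\log^3n}n\Big).
\]
Let $d_*=(n^2/\log n)^{r/(4\beta+r)}$, and take the largest $L$ with $d\le\min(d_*,\,n/\log n)$. This yields both cases of (i). $\square$

\subsubsection{Lower bounds}

We first show that any one sample can be well balanced on only a small fraction of the possible sets $J$. A sequential design could exploit this only by finding the right set, and we then show that the data carry too little information to do so.

Choose $M=\lfloor P/r\rfloor$ disjoint sets $J_1,\dots,J_M$ of $r$ variables. Divide $[0,1]^r$ into $d$ congruent cubes, indexed by $h$, and put $\lambda=n/d$. Fix a smooth $\psi$ with values in $[0,1]$, compact support in $(0,1)^r$ and integral $\bar\psi>0$. For a given $\theta\le M$, unit $i$ belongs to the cube containing $x_{iJ_\theta}$. Let $\psi_{hi}$ be the value at $x_{iJ_\theta}$ of the copy of $\psi$ rescaled to cube $h$. For $S\subset U$, define
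\[
\Delta_h(S)=\sum_{i\in S}\psi_{hi}-\frac nN\sum_{i\in U}\psi_{hi}.
\]
Call $\theta$ \emph{regular} for $S$ if no cube contains more than $8\lambda$ units of $S$, and $\Delta_h(S)^2\ge c_1\lambda$ for at least $d/4$ cubes. Here $c_1>0$ is a small constant that depends only on $\psi$.

\paragraph{\em Proposition 3} Let $n^\alpha\le d\le n^{1-\alpha}$ for a fixed $\alpha>0$. With probability tending to one, the random frame is such that for every $S$ with $|S|\le4n$, the fraction of $\theta$ that are not regular is at most $Cn^{-\alpha/2}$.

\medskip\noindent\emph{Proof:} Fix $S$ and $\theta$. Let $n_h$ be the number of units of $S$ in cube $h$, and let $O_h=(n/N)\sum_{i\notin S}\psi_{hi}$. By Chernoff's bounds, except with probability $2de^{-c\lambda}$, we have $n_h\le8\lambda$ and $O_h\ge\lambda\bar\psi/2$ for all $h$.

On this event, condition on the $x_i$ outside $S$ and on the cubes of the units in $S$. The variables $\Delta_h=(1-n/N)\sum_{i\in S}\psi_{hi}-O_h$ are then independent. If $n_h\le\lambda\bar\psi/4$, then $\Delta_h\le-\lambda\bar\psi/4$. Otherwise $\sum_{i\in S}\psi_{hi}$ is a sum of more than $\lambda\bar\psi/4$ independent copies of a fixed bounded non-degenerate variable. By the Berry-Esseen theorem, $\Pr(\Delta_h^2\ge c_1\lambda)\ge1/2$ for small $c_1$, whatever the value of $O_h$. By Hoeffding's inequality, $\theta$ therefore fails to be regular with probability at most $2de^{-c\lambda}+e^{-d/8}\le\exp(-c'n^\alpha)$.

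These failures are independent over $\theta$. With $t=\lceil n^{1-\alpha/2}\rceil$, the probability of $t$ or more of them is at most
\[
\big(M\exp(-c'n^\alpha)\big)^t\le\exp(-c'n^{1+\alpha/2}/2).
\]
There are only $\exp\{O(n\log n)\}$ sets $S$, and $t/M\le Cn^{-\alpha/2}$. $\square$

\bigskip\noindent\emph{Proof of (ii) and (iii):} Let $\theta$ be uniform, and let $\omega_1,\dots,\omega_d$ be independent fair signs. Put
\[
\mu_i=\tau\sum_h\omega_h\psi_{hi},\qquad\tau=c_0d^{-\beta/r}.
\]
For a small enough $c_0\le1/4$, the corresponding function belongs to $\mathcal H$. Let $y_i\in\{-1,0,1\}$, with
\begin{equation}\label{three}
\Pr(y_i=\pm1)=(1/2+\mu_i^2\pm\mu_i)/2 .
\end{equation}
The mean is $\mu_i$, the variance is $1/2$, and all three probabilities are at least $1/8$. The selected labels are functions of $\zeta$ and earlier observations. Given $\theta$ and the data, the likelihood thus factorises over the cubes, and the signs remain independent. Writing $\bar\omega_h$ for their posterior means, \eqref{bayes} becomes
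\begin{equation}\label{post}
\mathcal E\ge\frac{\tau^2}n\,E\sum_h\Delta_h(s)^2(1-\bar\omega_h^2).
\end{equation}

\emph{A common step.} Suppose that $d$ and the frame are as in Proposition 3, and that $\tau^2\lambda\le Cc_0^2$. Let $S$ consist of the first $4n$ selected units, or of all of them if there are fewer. By Markov's inequality, $\Pr(S\ne s)\le1/4$. Let $\mathcal I$ be the event that $\theta$ is not regular for $S$. We claim that, for small $c_0$,
\begin{equation}\label{claim}
\Pr(\mathcal I)\le1/8\quad\text{implies}\quad\mathcal E\ge c\tau^2 .
\end{equation}

Halt the sampling after $4n$ observations. Halt it also on selection of a unit that would raise the count in its cube above $8\lambda$, before the value of that unit is seen. The event $\mathcal I$ is determined by $\theta$ and the halted record.

Along the halted run, $\bar\omega_h$ is a martingale starting at zero. It moves only when a unit in cube $h$ is observed. Such an observation multiplies the posterior odds of $\omega_h$ by $1+O(\tau)$, and so changes $\bar\omega_h$ by at most $C\tau$. By Doob's inequality,
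\begin{equation}\label{doob}
E\big(\max\bar\omega_h^2\big)\le C\tau^2\lambda ,
\end{equation}
where the maximum is over the halted run. For small $c_0$, Markov's inequality shows that, with probability at least $7/8$, at most $d/8$ cubes end with $\bar\omega_h^2>1/2$.

If $\Pr(\mathcal I)\le1/8$, then with probability at least $1/2$ this occurs together with $S=s$ and the regularity of $\theta$. The halted record is then the full record, and the sum in \eqref{post} is at least $(d/8)c_1\lambda/2=c_1n/16$. This proves \eqref{claim}.

\medskip
\emph{Conventional strategies.} Take $d\asymp n^{r/(2\beta+r)}$, so that $\tau^2\lambda\le Cc_0^2$. Now $S$ is independent of $\theta$, and Proposition 3 gives $\Pr(\mathcal I)\to0$. Thus \eqref{claim} proves (ii).

\medskip
\emph{Sequential strategies, $r<4\beta$.} Take $d\asymp d_*$. Proposition 3 applies because $2r/(4\beta+r)<1$. We have $d\lambda^2\tau^4\le Cc_0^4\log n$, and in particular $\tau^2\lambda\to0$.

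Let $\Pr_0$ be the law under which $\theta$ is uniform and \eqref{three} holds with $\mu_i\equiv0$. Under this law $S$ is independent of $\theta$, so that $\Pr_0(\mathcal I)\le Cn^{-\alpha/2}$. Under the prior, given $\theta$ and the past, the three probabilities for the next observation in cube $h$ differ from those under $\Pr_0$ by at most $\tau|\bar\omega_h|+\tau^2$. Their Kullback-Leibler divergence is at most their $\chi^2$ divergence, hence at most $C(\tau^2\bar\omega_h^2+\tau^4)$. By the chain rule and \eqref{doob}, the divergence between the two laws of $\theta$ and the halted record satisfies
\[
\mathrm{KL}\le Cd\lambda(\tau^4\lambda+\tau^4)\le Cc_0^4\log n .
\]
The data processing inequality gives $\Pr(\mathcal I)\log\{1/\Pr_0(\mathcal I)\}\le\mathrm{KL}+\log2$. Hence $\Pr(\mathcal I)\le1/8$ for small $c_0$, and \eqref{claim} proves the first case of (iii).

\medskip
\emph{Sequential strategies, $r\ge4\beta$.} Here the classical argument of Bakhvalov (1959) suffices. Fix $\theta=1$ and take $8n\le d\le Cn$. Since $N/d\ge c\sqrt n$, Chernoff's bound shows that, with probability tending to one, $(n/N)\sum_{i\in U}\psi_{hi}\ge\lambda\bar\psi/2\ge c$ for all $h$. With probability at least $3/4$ we have $|s|\le4n$, so that $s$ misses at least $d/2$ cubes. Each of these has $\bar\omega_h=0$ and $|\Delta_h(s)|\ge c$. Thus \eqref{post} gives $\mathcal E\ge c\tau^2$, which is the second case of (iii). $\square$

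\subsection{A first-order gain}

Theorem 3 concerns the speed of approach to the Godambe-Joshi bound. When the model has about as many parameters as there are observations, the direct design of $(p_1,p_2)$ can decide whether the bound is reached at all. A small pilot is enough to show this.

Let $N=d^2$. Let the frame contain $M=d^2$ stratifications, drawn independently and uniformly from the partitions of $U$ into $d$ strata of size $d$. Let $\mathcal M$ consist of the models whose mean is constant within the strata of one of these partitions. Put $\pi'=d^{-5/4}$, $\pi=\pi'+(1-\pi')/d$ and $n=N\pi$. Then $d\le n\le2d$ and $n/d\to1$.

\paragraph{\emph{Theorem 4:}} As $d\to\infty$, there is a two-phase design with inclusion probabilities exactly $\pi$ under which the HT estimator has $\mathcal E\to0$. With probability tending to one, the frame is such that every unbiased conventional strategy has $\mathcal E\ge1/1600$. The latter remains true if $\mathcal M$ is restricted to any fixed $\sigma\in[0,1/2]$.

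\medskip\noindent\emph{Proof:} Draw a Bernoulli sample $s_1$ with rate $\pi'$ and indicators $I_i'$. Let $\hat\theta$ maximise the sum $T_\theta$ of $y_iy_j$ over the ordered pairs $i\ne j$ in $s_1$ that share a stratum of partition $\theta$. Then draw one unit uniformly from each whole stratum of $\hat\theta$, with indicators $I_i''$, and let $s$ be the union of the two samples. We have
\begin{equation}\label{pilot}
I_i-\pi=(1-1/d)(I_i'-\pi')+(1-I_i')(I_i''-1/d),
\end{equation}
which has mean zero for every $y$.

Let $\Pi_\theta$ be the projection that replaces a vector by its stratum means. Then $E(T_\theta)=\pi'^2(d\|\Pi_\theta\mu\|^2-\|\mu\|^2)$. If $\theta^*$ is the true partition, then
\[
E(T_{\theta^*})-E(T_\theta)=d^{1/2}\,\|\mu-\Pi_\theta\mu\|^2/N .
\]
Expand $T_\theta-E(T_\theta)$ in the variables $\tilde u_i=I_i'y_i-\pi'\mu_i$. Its linear part has coefficients at most $2d^{-1/4}$ in absolute value, and variance at most $4d^{1/4}$. For its quadratic part, apply \eqref{GLZ} with $D_i=\pi'$ and with $\Gamma_{ij}$ the indicator of a common stratum. Here $\|H\|_F\le d^{1/4}$, and the other three coefficients are at most $1$. Together with Bernstein's inequality and a union bound, this gives $\max_\theta|T_\theta-E(T_\theta)|\le Cd^{1/4}\log d$ with probability tending to one, uniformly over $\mathcal M$. Hence $E\|\mu-\Pi_{\hat\theta}\mu\|^2=o(N)$.

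Multiply \eqref{pilot} by $\mu_i$ and sum over $i$. The first part has variance at most $N\pi'=o(d)$. Given the pilot, the second has mean zero and variance at most $2(\|\mu-\Pi_{\hat\theta}\mu\|^2+|s_1|)/d$, whose expectation is $o(d)$. By \eqref{GJ}, $\mathcal E\to0$.

For the lower bound, fix $S$ with $|S|\le4d$. A given stratum of a random partition misses $S$ with probability at least $(1-4/(d-1))^d$, which tends to $e^{-4}>0.018$. By Hoeffding's inequality, the fraction of strata missed, averaged over the $M$ partitions, is at least $1/100$ except with probability $\exp(-cd^2)$. There are only $\exp\{O(d\log d)\}$ sets $S$, so with probability tending to one this holds for all of them.

Now let $\theta$ be uniform, let the stratum means be $\pm1/2$ and let the errors be $\pm\sigma$, all with independent fair signs. A conventional sample is independent of $\theta$, and has size at most $4d$ with probability at least $1/2$. Each missed stratum contributes $(n/d)^2/4\ge1/4$ to the conditional variance in \eqref{bayes}. Hence
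\[
\mathcal E\ge\frac1n\cdot\frac12\cdot\frac d{100}\cdot\frac14\ge\frac1{1600}.\qquad\square
\]

For $\sigma=0$, the ratio of the worst-case variance of any unbiased conventional strategy to that of the two-phase strategy therefore tends to infinity.

\section{Summary remarks}\label{summary}

Designing $(p_1,p_2)$ directly has two advantages. It delivers the gains of an arbitrary learner through the ordinary HT weights, with exact unbiasedness for all survey variables. It can also reach a precision that no unbiased estimator reaches under any conventional design, because recognising what to balance on requires less information than predicting the outcome. In the sparse non-parametric problem, two phases and equal weights give the best possible exponent.

Several questions remain. For $r\ge4\beta$, the bounds in Theorem 3 (i) and (iii) differ by a factor $(\log n)^{2\beta/r}$. The condition $N\ge n^{3/2}$ enters the upper bound through the term $\pi_{\max}d_\theta$ of Theorem 2, and we do not know whether that term is necessary. The sample size of cross-completion is random, although it can be made very stable. Finally, we have not treated variance estimation, and the numerical performance of the design, with a less conservative penalty than \eqref{ell}, has yet to be studied.

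\end{document}
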